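# Consistent to a Fault: The Critical Penalty for Spurious Minima in 1-bit Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The *restricted-step shrinkage* (RSS) algorithm for 1-bit compressive sensing minimizes, over the unit sphere, the $\ell_1$ norm plus $\mu$ times a quadratic penalty on sign errors. We ask how strongly consistency can be enforced before wrong local minimizers appear. Consider a fixed $K$-sparse signal in $\mathbb R^N$ and $M$ noiseless Gaussian sign measurements, with $CK\log(eN/K)\le M\le cN$. We show that the threshold is $\mu_c=\sqrt{M/\log(eN/M)}$, up to absolute constants. With high probability, if $C\sqrt K\le\mu\le c\mu_c$, then every local minimizer is close to the signal or to its negative. If $\mu\ge C\mu_c$, or if consistency is imposed exactly, then there are $\exp(\Theta(\min\{\mu^2,M\}\log(N/M)))$ well-separated local minimizers far from both. For signals with typical coefficient magnitudes, staying below the threshold forces an error of order at least $(K\log(eN/M)/M)^{1/4}$. Finally, above the threshold, RSS with bounded step-sizes and bounded penalty growth can be trapped forever.

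**Index Terms**—1-bit compressive sensing, consistent reconstruction, spurious local minima, penalty methods

## I. INTRODUCTION

A comparator is the simplest quantizer, and 1-bit *compressive sensing* (CS) shows that it suffices for acquiring sparse signals. The signs of about $K\log(N/K)$ random measurements determine the direction of a $K$-sparse vector in $\mathbb R^N$ to any fixed accuracy [3], [4]. Because signs carry no scale, the original decoder [2] searches the unit sphere for the sign-consistent vector of least $\ell_1$ norm. This program is not convex.

Laska, Wen, Yin, and Baraniuk [1] designed the RSS algorithm to solve it. They penalize inconsistency with a weight $\mu$ and prove that their subroutine approaches stationary points. Whether those points resemble the signal is a separate matter, and it may depend on $\mu$.

In this paper we ask: *for which penalties can a local minimizer be trusted?* For Gaussian measurements with $CK\log(eN/K)\le M\le cN$, the answer changes at

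$$\mu_c=\sqrt{M/\log(eN/M)},$$

a scale that does not involve $K$. Between $C\sqrt K$ and $c\mu_c$, every local minimizer recovers the signal approximately, up to sign. Above $C\mu_c$, exponentially many local minimizers are far from both the signal and its negative, and we determine the order of the exponent. In particular, the exactly consistent program needs $M$ of order $N$ to be free of such minimizers, *even when $K=1$*.

This may be unexpected. Moving toward the signal never violates a sign constraint and adds very few nonzero entries, so it appears to offer a way out of any dense trap. The traps we construct block this route by containing a faint *negative* copy of the signal. A step toward the signal first erases that copy. The vector becomes shorter, and renormalizing it raises the $\ell_1$ norm.

Section II fixes terminology. Sections III and IV review 1-bit CS and the Gaussian estimates that we use. Section V states the results, and Section VI discusses their limits. The proofs are in the appendices.

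## II. TERMINOLOGY

We write $\|\cdot\|$ for the Euclidean norm and $t_\pm=\max\{\pm t,0\}$, applied entrywise to vectors. The *Gaussian width* of a set $Z$ is $w(Z)=\mathbb E\sup_{z\in Z}\langle g,z\rangle$, with $g$ standard Gaussian. The letters $c,C$ denote positive absolute constants that may differ between occurrences. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large.

The signal $x^*$ is a fixed unit vector with support $S$, where $|S|\le K$. A local minimizer is *spurious* if it is at distance at least $1$ from both $x^*$ and $-x^*$. Points are *separated* if their mutual distances are at least $1/2$.

We call $x^*$ *regular* if $|S|=K\ge16$, if $0.5\sqrt K\le\|x^*\|_1\le0.9\sqrt K$, and if at most $K/100$ of its nonzero entries have magnitude below $1/(100\sqrt K)$. Signals with normalized Gaussian coefficients, as in the experiments of [1], are regular with probability tending to one as $K\to\infty$. Regularity is assumed only where stated.

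## III. BACKGROUND ON 1-BIT COMPRESSIVE SENSING

### A. The recovery programs

Let $\Phi\in\mathbb R^{M\times N}$ have independent $\mathcal N(0,1/M)$ entries, as in [1]. Put $A=\operatorname{diag}(\operatorname{sgn}\Phi x^*)\Phi$ and $b=Ax^*\ge0$. For $0<\mu<\infty$, program $P_\mu$ is

$$\min_{\|x\|=1}\ \zeta_\mu(x)=\|x\|_1+\mu f(x),\qquad f(x)=\tfrac12\|(Ax)_-\|^2 .$$

Program $P_\infty$ minimizes $\|x\|_1$ subject to $Ax\ge0$ and $\|x\|=1$. These are programs (26) and (6) of [1]. A unit vector $x$ is *stationary* for $P_\mu$, $\mu<\infty$, if for some $p\in\partial\|x\|_1$,

$$p-\mu A^\top(Ax)_-=\nu x,\qquad \nu=\|x\|_1+\mu\|(Ax)_-\|^2. \tag{1}$$

Every local minimizer is stationary.

**Throughout the paper we assume $N\ge2$ and $M\ge C_0K\log(eN/K)$**, for a large absolute constant $C_0$. Set

$$L=1+(\log(N/M))_+,\qquad \mu_c=\sqrt{M/L},\qquad \delta=\sqrt{K\log(eN/K)/M}.$$

Since $L\le\log(eN/K)\le L+\log(M/K)$, we have

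$$\sqrt K/\mu_c\le\delta\le C_0^{-1/2},\qquad \delta^2\le2\sqrt K/\mu_c. \tag{2}$$

### B. The RSS algorithm

RSS [1] works with the augmented Lagrangian

$$\mathcal L(x,\lambda,\mu)=\|x\|_1+\frac{\|(\lambda-\mu Ax)_+\|^2-\|\lambda\|^2}{2\mu}.$$

It starts with $\lambda=0$, so its first subproblem is $P_\mu$. The inner loop linearizes the smooth term at $x$, adds $\frac\tau2\|z-x\|^2$, and minimizes over unit vectors $z$. The point $z$ is accepted if the actual decrease is at least $\eta_1$ times the predicted decrease. By [1, Lemma 2], an accepted step lowers $\mathcal L$ by at least $\eta_1\tau\|z-x\|^2/2$. When the inner loop returns $x'$, the outer loop sets $\lambda\leftarrow(\lambda-\mu Ax')_+$ and $\mu\leftarrow\kappa\mu$.

### C. Earlier guarantees

Plan and Vershynin [3] proved that *global* minimizers of $P_\infty$ are accurate, and they gave a convex substitute. Jacques *et al.* [4] showed that the optimal error is $K/M$ up to logarithms, and binary iterative hard thresholding attains this rate [5]. None of these results concerns the local minimizers of $P_\mu$.

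The closest study is by Xu and Kabashima [6]. Their replica calculation and experiments, with $K$ and $M$ proportional to $N$, suggest that $P_\infty$ has many local optima of similar accuracy. We know of no published theorem that locates these optima or describes their dependence on $\mu$. For unquantized measurements, [7] gives conditions under which the signal is a local or global minimizer of the related $\ell_1/\ell_2$ ratio.

### D. Related techniques

Comparing an empirical landscape with its mean is standard [9]. Wang, Díaz, and Jiang [8] showed, for robust phase retrieval in fixed dimension, that linear growth at kinks can overcome negative curvature and create spurious minima. That principle also operates here. We control stationary points inside a trap by the argument for sharp weakly convex functions in [13].

To find the traps, we use a second moment calculation of the kind used for Gaussian discrepancy [10], on the block design of sparse regression codes [11]. We amplify its success probability by concentration, following Frieze [12].

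## IV. BACKGROUND ON GAUSSIAN MATRICES

The restriction of $A$ to $(x^*)^\perp$ is a Gaussian matrix of variance $1/M$, independent of $b$. Write $a_1,\dots,a_M$ for the rows of $\sqrt MA$, and $a$ for a generic row. Then $|\langle a,z\rangle|$ has the law of $|\mathcal N(0,\|z\|^2)|$. We use four known facts.

**(F1) Width** [14, Lemma 2.3]. For $1\le r\le\sqrt N$, the set $V_r=\{x:\|x\|\le1,\ \|x\|_1\le r\}$ satisfies $w(V_r)\le Cr\sqrt{\log(eN/r^2)}$. Together with $w(V_r)\le\sqrt N$, this gives

$$w(V_{t\mu_c})\le Ct\sqrt{\log(e/t)}\,\sqrt M\qquad(1/\mu_c\le t\le1). \tag{3}$$

By Sudakov's inequality [19], a separated subset of $V_r$ has at most $\exp(Cw(V_r)^2)$ points.

**(F2) Quadratic processes** ([15, Theorem 5.5] and the majorizing measure theorem). Suppose that functions $F_z$, $z\in Z$, satisfy $\|F_z(a)\|_{\psi_2}\le C$ and $\|F_z(a)-F_{z'}(a)\|_{\psi_2}\le C\|z-z'\|$. Then, with probability at least $1-N^{-2}$,

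$$\sup_{z\in Z}\Big|\frac1M\sum_jF_z(a_j)^2-\mathbb EF_z(a)^2\Big|\le C(\gamma+\gamma^2),\qquad\gamma=\frac{w(Z)+\sqrt{\log N}}{\sqrt M}.$$

By polarization, the same bound holds for products of two such families, with probability at least $1-2N^{-2}$.

**(F3) Comparison and concentration** [16], [19]. Let $G$ be standard Gaussian with $M$ rows. For compact sets $\Lambda,V$ of unit vectors and a compact subset $Q$ of the unit ball,

$$\mathbb E\min_{v\in V}\max_{\lambda\in\Lambda}\langle\lambda,Gv\rangle\ge w(\Lambda)-w(V),\qquad \mathbb E\max_{v\in Q}\|Gv\|\le\sqrt M+w(Q).$$

An $M^{-1/2}$-Lipschitz function of $G$ exceeds its mean by $t$ with probability at most $e^{-Mt^2/2}$.

**(F4) Quotient property** [17], [18, Theorem 11.19]. Let $\Gamma$ be $M\times n$, $n\ge2M$, with independent $\mathcal N(0,1/M)$ entries. With probability at least $1-e^{-cM}$, every $y\in\mathbb R^M$ equals $\Gamma h$ for some $h$ with $\|h\|_1\le C\sqrt{M/\log(en/M)}\,\|y\|$.

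## V. THE CRITICAL PENALTY

### A. Small penalties

**Theorem 1.** *Let $C\sqrt K\le\mu<\infty$, and suppose that $\mu\le c\mu_c$ or $M\ge CN$. With probability at least $1-C/N$:*

1) *Every local minimizer $x$ of $P_\mu$ is within $1/100$ of $x^*$ or of $-x^*$. In the first case, $\|x-x^*\|\le C(K^{1/4}\mu^{-1/2}+\delta)$.*
2) *If $x^*$ is regular and $\mu\le c\sqrt{M/\log N}$, then the second case does not occur.*

The second case cannot be excluded for every signal. If $x^*=e_1$, then $-e_1$ is a local minimizer whenever $\mu|\langle\Phi e_i,\Phi e_1\rangle|<1$ for all $i\ne1$.

The proof uses only (1) and the inequality $\nu\le\mu\|\Phi h\|^2$ for a single 2-sparse tangent direction $h$. This inequality can be checked at the output of RSS. If it fails, then a small rotation toward $h$ lowers the objective. Details are in Appendix A.

### B. Large penalties

**Theorem 2.** *Let $M\le cN$, and let $s$ be an integer with $C\mu_c^2\le s\le cM$. With probability at least $1-C\exp(-cM\mu_c^2/s)$, the following holds simultaneously for all $\mu\in[C\sqrt s,\infty]$. Program $P_\mu$ has at least $(N/M)^{s/12}$ separated local minimizers with*

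$$-1/5\le\langle x,x^*\rangle<0. \tag{4}$$

*In particular, these minimizers are spurious.*

The smallest admissible $s$ gives at least $e^M$ spurious minimizers for all $\mu\ge C\mu_c$, with probability at least $1-Ce^{-cM}$. Larger $s$ gives the correct order of the exponent.

**Corollary 1.** *Let $M\le cN$, fix $\mu\in[C\mu_c,\infty]$, and let $\mathcal N(\mu)$ be the largest size of a separated set of spurious local minimizers of $P_\mu$. With probability at least $1-C/N-Ce^{-c\mu_c^2}$,*

$$c\min\{\mu^2,M\}\,L\le\log\mathcal N(\mu)\le C\min\{\mu^2,M\}\,L .$$

Each trap lies near a vector $u-\rho x^*$, where $u$ has $s$ equal nonzero entries and $\rho$ is of order $\mu_c/\sqrt s$. The support of $u$ is chosen so that $Au\approx\rho Ax^*$, which makes the sign constraints nearly active. The proofs are in Appendix B.

### C. The price of a small penalty

**Theorem 3.** *Let $x^*$ be regular and $0<\mu<\infty$. With probability at least $1-C/N$, every stationary point of $P_\mu$ satisfies*

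$$\|x-x^*\|\ge c\min\{1,\ K^{1/4}\mu^{-1/2},\ \sqrt K/(\mu\delta)\}.$$

By (2), this bound is at least $c(KL/M)^{1/4}$ whenever $\mu\le C\mu_c$. Theorem 1 attains that rate, for the minimizers near $x^*$, at $\mu=c\mu_c$.

Thus, for regular signals and $M\le cN$, each fixed penalty has one of two defects. Either all stationary points have error at least $c(KL/M)^{1/4}$, or there are at least $e^M$ spurious local minimizers.

### D. Convergence of RSS to a trap

The multiplier updates do not remove the traps.

**Theorem 4.** *Let $M\le cN$. With probability at least $1-Ce^{-cM}$, for every initial penalty $\mu^0\ge C\mu_c$ there are at least $e^M$ disjoint nonempty open subsets of the sphere with the following property. Start RSS in one of them, with $1\le\kappa\le10$ and with $\tau\ge C\mu_c/\eta_1$ at every step. Suppose that each inner loop starts from the previous output and returns a stationary point of its subproblem that is an iterate or a cluster point of its iterates. Then every iterate satisfies (4).*

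The lower bound on $\tau$ limits the length of a step. It is an added assumption, since the update rule in [1] allows $\tau$ to become arbitrarily small.

## VI. DISCUSSION

We have located, up to constants, the penalty at which the programs solved by RSS acquire spurious local minimizers. Below it, the usual $K\log(eN/K)$ measurements exclude them, provided $\mu\ge C\sqrt K$. Above it, order $N$ measurements are necessary and sufficient. For $\mu=\infty$, sufficiency follows from the accuracy of all consistent vectors when $M\ge CN$ [4].

Our constants are far from practical. The theorems make no prediction at the problem sizes tested in [1], and we report no simulations. Theorem 4 also does not say that a random starting point is likely to be trapped. Whether it is, and whether the transition has a sharp constant, remain open.

## APPENDIX A
## PROOFS FOR SMALL PENALTIES

### A. Lemmas

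Let $\theta$ be the angle between a unit vector $x$ and $x^*$. Polar coordinates in their common plane give

$$\psi(\theta):=\mathbb E\langle(Ax)_-,b\rangle=\frac2\pi\int_0^\theta\sin t\,\sin(\theta-t)\,dt=\frac{\sin\theta-\theta\cos\theta}\pi,$$

$$\chi(\theta):=\mathbb E\|(Ax)_-\|^2=\frac2\pi\int_0^\theta\sin^2t\,dt .$$

Since $\psi'(\theta)=\theta\sin\theta/\pi$, the function $\psi$ is strictly increasing on $[0,\pi]$. Moreover,

$$\psi(\pi-\phi)=\psi(\phi)+\cos\phi,\qquad\chi(\pi-\phi)=1-\chi(\phi),\qquad\chi\le2\psi. \tag{5}$$

The inner product of (1) with $x^*$ is

$$\mu\langle(Ax)_-,b\rangle+\nu\cos\theta=\langle p,x^*\rangle\le\|x^*\|_1\le\sqrt K. \tag{6}$$

By (F2), with probability at least $1-N^{-2}$, all 2-sparse unit vectors $h$ satisfy $\|Ah\|^2\le1+\delta_2$, where $\delta_2=C\sqrt{\log N/M}\le C\delta$. We work on this event.

**Lemma 1.** *Let $x$ be a local minimizer of $P_\mu$, $1\le\mu\le\infty$. Then $x$ has at most $M+1$ nonzero entries. If $\mu<\infty$, then $\|x\|_1\le\nu\le1+\mu(1+\delta_2)\le3\mu$.*

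*Proof:* Let $h\perp x$ be a unit vector supported in $\operatorname{supp}x$, and put $x_t=x\cos t+h\sin t$. For small $t$, the signs of $x_t$ and $x$ agree. Also,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|A(y-x)\|^2.$$

For finite $\mu$, equation (1) therefore gives

$$\zeta_\mu(x_t)-\zeta_\mu(x)\le\tfrac{t^2}2\big(\mu\|Ah\|^2-\nu\big)+O(|t|^3).$$

Hence $\nu\le\mu\|Ah\|^2$. If $x$ has at least two nonzero entries, take $h$ to be 2-sparse. Otherwise (1) gives $\nu\le1+\mu\|Ax\|^2$ directly.

If $x$ has more than $M+1$ nonzero entries, we can choose $h$ with $Ah=0$. For finite $\mu$ this contradicts $\nu>0$. For $\mu=\infty$, the point $x_t$ is feasible and $\|x_t\|_1=\|x\|_1\cos t+\text{const}\cdot\sin t$, which has no local minimum at $t=0$. □

Put $t_0=K^{1/4}\mu^{-1/2}$ and $Z=\{z\perp x^*:\|z\|=1,\ \|z\|_1\le3\sqrt K\}$. By (F1), $w(Z)\le C\delta\sqrt M$.

**Lemma 2.** *Let $x$ be stationary with $0<\theta\le1/100$. Write $x=\cos\theta\,(x^*+tz)$, where $t=\tan\theta$ and $z\perp x^*$ is a unit vector. Then $\nu\le2\sqrt K$, $z\in Z$, and $\|(b+tAz)_-\|^2/t\le3t_0^2$.*

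*Proof:* The first term of (6) is nonnegative, so $\nu\le\|x^*\|_1/\cos\theta$. Substitute the formula for $\nu$, use

$$\|x\|_1\ge\cos\theta\,(\|x^*\|_1-t\sqrt K+t\|z_{S^c}\|_1),$$

and divide by $\cos\theta$. This gives

$$t\|z_{S^c}\|_1+\mu\cos\theta\,\|(b+tAz)_-\|^2\le t^2\|x^*\|_1+t\sqrt K\le2t\sqrt K,$$

and the claims follow. □

For fixed $t_1\in(0,1]$, define

$$F_z(a)=\langle a,x^*+t_1z\rangle_-/t_1,\qquad z\in Z. \tag{7}$$

Since $\langle a,x^*\rangle\ge0$, we have $F_z(a)\le|\langle a,z\rangle|$. Also $|F_z(a)-F_{z'}(a)|\le|\langle a,z-z'\rangle|$. Thus (F2) applies to this family, with error $C\delta$.

### B. Proof of Theorem 1

By Lemma 1, all local minimizers lie in $V_{3\mu}$. Under either hypothesis, $w(V_{3\mu})/\sqrt M$ is as small as we wish, by (3) or by $w(V_{3\mu})\le\sqrt N$. For any prescribed constant $\epsilon_0>0$, (F2) therefore gives

$$|\langle(Ax)_-,b\rangle-\psi(\theta)|\le\epsilon_0$$

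for all unit vectors $x\in V_{3\mu}$.

If $\theta\le\pi/2$, then (6) gives $\psi(\theta)\le\epsilon_0+\sqrt K/\mu$. If $\theta=\pi-\phi$ with $\phi<\pi/2$, then (5), (6), and Lemma 1 give

$$\psi(\phi)\le\epsilon_0+\sqrt K/\mu+(\nu/\mu-1)\cos\phi\le\epsilon_0+(\sqrt K+1)/\mu+\delta_2 .$$

With suitable constants, $\min\{\theta,\pi-\theta\}\le1/100$.

Suppose that $0<\theta\le1/100$. In (7), take $t_1=C'(t_0+\delta)\le1$, with $C'$ a large constant. We have $\mathbb EF_z^2=(1+t_1^2)\chi(\arctan t_1)/t_1^2\ge ct_1$. So, by (F2), every $z\in Z$ satisfies

$$\|(b+t_1Az)_-\|^2/t_1\ge t_1(ct_1-C\delta)>3t_0^2 .$$

The function $t\mapsto\|(b+tAz)_-\|^2$ is convex and vanishes at $0$, so its quotient by $t$ is nondecreasing. Lemma 2 now forces $\tan\theta<t_1$. This proves part 1.

For part 2, apply (F2) to the unit vectors of $V_r$ for the $O(\log N)$ relevant dyadic values of $r$. For all unit $x\in V_{3\mu}$, both $\langle(Ax)_-,b\rangle$ and $\|(Ax)_-\|^2$ are then within

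$$C\|x\|_1\sqrt{\log N/M}\le\|x\|_1/(100\mu)$$

of their means. Also $\mu\delta_2\le1/100$, so $\nu\le\mu+1.01$ at a local minimizer.

Suppose that $\theta=\pi-\phi$ with $\phi\le1/100$. The formula for $\nu$ and equation (6), combined with (5), give respectively

$$0.99\|x\|_1\le2\mu\psi(\phi)+1.01,\qquad\mu\psi(\phi)\le\langle p,x^*\rangle+1.01+0.01\|x\|_1 .$$

Hence $0.97\|x\|_1\le2\langle p,x^*\rangle+3.03$.

For each $i\in S$ we have $p_ix_i^*\le-|x_i^*|+2|x_i+x_i^*|$. Summing and using regularity,

$$\langle p,x^*\rangle\le-\|x^*\|_1+0.02\sqrt K\le-0.96\|x^*\|_1\le-1.92 .$$

This makes $\|x\|_1$ negative, a contradiction. □

### C. Proof of Theorem 3

Let $t_1=c_1\min\{1,t_0,t_0^2/\delta\}$, where $c_1\le10^{-4}$. Suppose that $x$ is stationary with $\theta\le\arctan t_1$.

Let $\sigma$ be the sign vector of $x^*$, set to zero off $S$. Let $d$ be the unit vector along $\sigma-\|x^*\|_1x^*$. Then $d\perp x^*$ and

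$$\langle\sigma,d\rangle=(K-\|x^*\|_1^2)^{1/2}\ge0.43\sqrt K.$$

By regularity, $p$ and $\sigma$ differ in at most $K/100+10^4K\theta^2$ coordinates of $S$. Thus $|\langle p-\sigma,d\rangle|\le(0.2+200\theta)\sqrt K$. Also $\nu|\langle x,d\rangle|\le2\theta\sqrt K$. The inner product of (1) with $d$ now gives

$$\langle(Ax)_-,Ad\rangle\ge\sqrt K/(5\mu)=t_0^2/5 .$$

In particular $\theta>0$, so Lemma 2 applies. Since $b\ge0$, we have $(Ax)_-\le(b+t_1Az)_-$ entrywise.

The function $F_z(a)$ vanishes unless $\langle a,x^*\rangle\le t_1|\langle a,z\rangle|$. The variable $\langle a,x^*\rangle$ has bounded density and is independent of $(\langle a,z\rangle,\langle a,d\rangle)$. Therefore $\mathbb E[F_z(a)|\langle a,d\rangle|]\le Ct_1$, and (F2) yields

$$t_0^2/5\le Ct_1(t_1+\delta)\le2Cc_1t_0^2 .$$

This is false for small $c_1$. □

## APPENDIX B
## PROOFS FOR LARGE PENALTIES

### A. Lemmas

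By (3), we can fix an absolute constant $B\ge1$ with $w(V_{\mu_c/B})\le\sqrt M/40$. Assume $s\le M/1600$ and set

$$D=\frac{\mu_c}{24B},\qquad\rho=\frac D{\sqrt s},\qquad\beta=\epsilon\rho .$$

The constants $C_1,\dots,C_5$ below do not depend on $\epsilon$. We first choose $\epsilon\le1$ small in terms of them. We then take $C_0$, $N/M$, $s/\mu_c^2$, and $\mu/\sqrt s$ large in terms of $\epsilon$. In particular, using (2),

$$\rho\le1/10,\qquad2\sqrt K\le\epsilon D,\qquad\mu\ge288\sqrt s/\epsilon. \tag{8}$$

Reserve a set $U$ of $\lfloor N/3\rfloor$ coordinates outside $S$. With probability at least $1-Ce^{-cM}$, we have $1/2\le\|b\|\le2$, and every $y\in\mathbb R^M$ can be written as

$$y=Ah,\qquad\operatorname{supp}h\subset U,\qquad\|h\|_1\le C\mu_c\|y\|,\qquad\|h\|\le C\|y\|. \tag{9}$$

Indeed, (F4) supplies $h$ and the $\ell_1$ bound. By (F3), $\|Ah'\|\ge1/2$ for all unit $h'\in V_{\mu_c/B}$ supported in $U$. Hence $\|h\|\le\max\{2\|Ah\|,B\|h\|_1/\mu_c\}$, which gives the last bound.

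For a set $T$ of $s$ coordinates outside $S\cup U$, define

$$u_T=\mathbf 1_T/\sqrt s,\qquad X_T=u_T-\rho x^*,$$

$$Q_T=\{v\perp u_T,x^*:\ \|v\|\le1,\ \|v_{T^c}\|_1\le\mu_c/B\}.$$

Call $T$ *good* if

$$\|AX_T\|\le3\beta,\qquad m_T:=\min_{v\in Q_T,\,\|v\|=1}\|(Av)_-\|\ge\tfrac12,\qquad m_T':=\max_{v\in Q_T}\|Av\|\le2. \tag{10}$$

We first show that good sets are plentiful, and then that each one creates a trap.

**Lemma 3.** *Condition on any $b$ with $\|b\|\le2$. With probability at least $1-2e^{-M\beta^2/8}$, there are at least $(N/M)^{s/12}$ good sets whose pairwise intersections have size at most $s/2$.*

*Proof:* Let $n=\lfloor\sqrt{N/(2M)}\rfloor$, so that $\log n\ge L/3$. First fix $s$ disjoint cells of $n$ coordinates each, outside $S\cup U$. Let $T$ range over the sets that contain one coordinate from each cell. Put

$$W_T=\exp\Big(-\frac{M\|AX_T\|^2}{2\beta^2}\Big),\qquad Y_0=\sum_TW_T .$$

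*Second moment.* Let $q=|T\cap T'|/s$. The vectors $Au_T$ and $Au_{T'}$ are Gaussian with entrywise correlation $q$, and $AX_T=Au_T-\rho b$. A Gaussian integral gives

$$\frac{\mathbb EW_TW_{T'}}{(\mathbb EW_T)^2}=\Big(1-\frac{q^2}{(1+\beta^2)^2}\Big)^{-M/2}\exp\Big(\frac{M\rho^2\|b\|^2q}{(1+\beta^2)(1+\beta^2+q)}\Big).$$

The logarithm of the first factor is convex in $q$, vanishes at $0$, and is at most $M\log(\sqrt2/\beta)$ at $1$. The second factor is at most $e^{Mq}$. So the ratio is at most $e^{MHq}$, where $H=\log(4/\beta)$.

Since $H$ grows only logarithmically in $s/\mu_c^2$, we have

$$MH/s=LH\mu_c^2/s\le L/6\le\tfrac12\log n.$$

For independent uniform $T,T'$, the overlap $|T\cap T'|$ is binomial with parameters $s$ and $1/n$. Therefore

$$\frac{\mathbb EY_0^2}{(\mathbb EY_0)^2}\le(1+e^{MH/s}/n)^s\le e^{s/\sqrt n}. \tag{11}$$

*Truncation.* Let $Y$ be the sum of $W_T$ over those $T$ for which

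$$\|AX_T\|\le2\beta,\qquad m_T\ge0.6,\qquad m_T'\le1.5 .$$

Under the law tilted by $W_T$, the vector $AX_T$ is Gaussian with mean $-\rho\beta^2b/(1+\beta^2)$ and covariance at most $\beta^2I/M$. Its mean square norm is at most $2\beta^2$, so the first condition has tilted probability at least $1/2$.

The other two conditions depend only on the restriction of $A$ to $\{u_T,x^*\}^\perp$, which is independent of $Au_T$. We have

$$w(Q_T)\le\sqrt s+w(V_{\mu_c/B})\le\sqrt M/20.$$

The nonpositive unit vectors of $\mathbb R^M$ have width $(2^{-1/2}+o(1))\sqrt M\ge0.7\sqrt M$. By (F3), $\mathbb Em_T\ge0.65$ and $\mathbb Em_T'\le1.05$. Concentration shows that both conditions hold with probability at least $1/2$.

Thus $\mathbb EY\ge\mathbb EY_0/4$. Since $Y\le Y_0$, inequality (11) and Cauchy–Schwarz give

$$\mathbb P(Y>0)\ge\tfrac1{16}e^{-s/\sqrt n}\ge e^{-M\beta^2/8}.$$

For the last step, note that $M\beta^2\ge(\epsilon/24B)^2M/L$ and $s/\sqrt n\le Me^{-L/6}$, and that both $L$ and $M/L$ are large.

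*Amplification.* The variable

$$J=\min_T\max\{\|AX_T\|-2\beta,\ 0.6-m_T,\ m_T'-1.5\}$$

is an $M^{-1/2}$-Lipschitz function of the underlying standard Gaussians. We have shown that $\mathbb P(J\le0)\ge e^{-M\beta^2/8}$. Concentration gives first $\mathbb EJ\le\beta/2$, and then $\mathbb P(J>\beta)\le e^{-M\beta^2/8}$. If $J\le\beta$, then some $T$ is good.

*Many good sets.* Since $sn^2\le N/2$, we can form $s$ groups of $n$ cells, all disjoint and outside $S\cup U$. A word in $\{1,\dots,n\}^s$ selects one cell from each group. A greedy choice gives at least

$$n^s/(2^sn^{s/2})\ge2(N/M)^{s/12}$$

words at mutual Hamming distance at least $s/2$. Each word fails to supply a good set with probability at most $e^{-M\beta^2/8}$. By Markov's inequality, at least half of them succeed with the stated probability. □

Fix a good set $T$. Its *well* $\mathcal W$ consists of the points $x=X/\|X\|$ with

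$$X=X_T+\alpha x^*+v,\qquad v\perp u_T,x^*,\qquad r:=(\alpha^2+\|v\|^2)^{1/2}\le\rho/20 .$$

Normalization maps the hyperplane $\langle X,u_T\rangle=1$ homeomorphically onto an open hemisphere. It is 1-Lipschitz, and its inverse is $C$-Lipschitz where $\langle x,u_T\rangle\ge1/2$. Every $x\in\mathcal W$ satisfies (4) and $\|x-u_T\|\le1/8$. Define the rescaled objective

$$G_\mu(x)=\frac1D\Big(\zeta_\mu(x)-\frac{\sqrt s}{\sqrt{1+\rho^2}}\Big).$$

**Lemma 4.** *Assume (8), (9), and $1/2\le\|b\|\le2$. For finite $\mu$ and all $x\in\mathcal W$,*

$$G_\mu(x)\ge\frac r{20}-38\beta+\frac{\mu f(x)}{2D}. \tag{12}$$

*Moreover, there is a point $x^\circ\in\mathcal W$, independent of $\mu$, with $Ax^\circ=0$, $r(x^\circ)\le C_1\beta$, and $G_\mu(x^\circ)\le C_1\beta$.*

*Proof:* Put

$$e=\|(AX)_-\|,\qquad\ell=B\|v_{T^c}\|_1/\mu_c,\qquad E=e+3\beta+\ell.$$

The vector $y=\alpha b+Av=AX-AX_T$ satisfies $\|y_-\|\le e+3\beta$. Since $b\ge0$, it follows that $\|(Av)_-\|\le e+3\beta+2\alpha_+$. By (10) and homogeneity,

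$$\|v\|\le\max\{\ell,2\|(Av)_-\|\}\le2E+4\alpha_+,\qquad\|Av\|\le2\max\{\|v\|,\ell\}.$$

If $\alpha<0$, then $\alpha_-b\le|Av|+y_-$ entrywise, so $\alpha_-/2\le5E$. In all cases,

$$\alpha_-\le10E,\qquad r\le12E+5\alpha_+. \tag{13}$$

Next, $\|X\|^2=1+\rho^2-2\rho\alpha+r^2\in[1,2]$. Convexity of $t^{-1/2}$ gives

$$\frac1{\|X\|}\ge\frac1{\sqrt{1+\rho^2}}+\frac{\rho\alpha_+}2-\rho\alpha_--\frac{r^2}2 .$$

The entries of $X$ on $T$ sum to $\sqrt s$, so

$$\|X\|_1\ge\sqrt s+\|v_{T^c}\|_1-2\rho\sqrt K.$$

Combine these bounds, using $\rho\sqrt s=D$, $r\le\rho/20$, and $\|v_{T^c}\|_1=24D\ell$:

$$G_{\mu/2}(x)\ge\frac{\alpha_+}2-\alpha_--\frac r{40}+12\ell-\frac{2\rho\sqrt K}D+\frac{\mu e^2}{8D}.$$

By (8), $2\rho\sqrt K/D\le\beta$ and

$$\mu e^2/(8D)\ge12e-288D/\mu\ge12e-\beta.$$

With (13), we obtain

$$G_{\mu/2}(x)\ge\frac{\alpha_+}2+2E-\frac r{40}-38\beta\ge\frac r{20}-38\beta .$$

Adding $\mu f(x)/(2D)$ proves (12).

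Finally, use (9) to find $h$ supported in $U$ with $Ah=-AX_T$. Let $x^\circ$ correspond to $\alpha=0$ and $v=h$. Then $r=\|h\|\le C\beta$, so $x^\circ\in\mathcal W$ for small $\epsilon$. Also,

$$\|X_T+h\|\ge\sqrt{1+\rho^2},\qquad\|X_T+h\|_1\le\sqrt s+\rho\sqrt K+C\mu_c\beta .$$

Hence $G_\mu(x^\circ)\le C_1\beta$. □

### B. Proofs of Theorem 2 and Corollary 1

Minimize $\zeta_\mu$ over the compact set $\mathcal W$. If $\mu=\infty$, minimize $\|x\|_1$ over the feasible part of $\mathcal W$ instead. That part contains $x^\circ$, and on it $\|x\|_1=\zeta_{\mu'}(x)$ for every finite $\mu'$.

In both cases, Lemma 4 shows that a minimizer has

$$r\le20(C_1+38)\beta<\rho/20,$$

provided $\epsilon$ is small. It is therefore interior to $\mathcal W$, and so it is a local minimizer of $P_\mu$.

Distinct sets from Lemma 3 satisfy $\|u_T-u_{T'}\|\ge1$, so their wells are at distance at least $3/4$. None of the events used depends on $\mu$, and $M\beta^2=cM\mu_c^2/s$. This proves Theorem 2.

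For the lower bound in Corollary 1, put $m=\min\{\mu^2,M\}$ and take $s=\lfloor cm\rfloor$. For the upper bound, Lemma 1 places all local minimizers in $V_{3\sqrt m}$. Since $m\ge M/L$, (F1) gives

$$\log\mathcal N(\mu)\le Cm\log(eN/m)\le CmL.$$

This proves the corollary. □

### C. Proof of Theorem 4

Take the smallest admissible $s$. Then $\sqrt s\le C\mu_c$, the number $\rho$ is bounded below by an absolute constant, and Lemma 3 supplies at least $e^M$ disjoint wells. Fix one of them.

We need two comparisons. First, for $x\in\mathcal W$, $g\ge0$, and $1\le t\le10$, inequality (12) implies

$$G_\mu(x)\le g\beta\quad\Longrightarrow\quad G_{t\mu}(x)\le(19g+684)\beta. \tag{14}$$

Second, if $\lambda\ge0$ and $\|\lambda\|\le C_2\mu_c$, then $\|\lambda\|^2\le2\mu D\beta$, because $\mu/\sqrt s$ is large. An entrywise comparison then gives

$$\zeta_\mu(x)-D\beta\le\mathcal L(x,\lambda,\mu)\le\zeta_{2\mu}(x)+D\beta. \tag{15}$$

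Put $C_3=19(C_1+2)+684$. We show by induction that every inner loop starts with

$$x\in\mathcal W,\qquad G_\mu(x)\le C_3\beta,\qquad\|\lambda\|\le C_2\mu_c. \tag{16}$$

As the starting set we take the interior points of $\mathcal W$ with $G_{\mu^0}<C_3\beta$. This set is open and contains $x^\circ$.

*The inner loop stays in the well.* By (14)–(16), the initial value of $\mathcal L$ is at most $\sqrt{s/(1+\rho^2)}+C_4D\beta$. The loop never increases $\mathcal L$. By (12) and (15), every iterate in $\mathcal W$ therefore has $r\le C_5\beta\le\rho/40$.

By (15), no step can lower $\mathcal L$ by more than $3\sqrt s$. An accepted step thus has squared length at most $6\sqrt s/(\eta_1\tau)$. Our bound on $\tau$ makes this too short to raise $r$ from $\rho/40$ to $\rho/20$. So all iterates, and the output $x'$, lie in $\mathcal W$ with $r\le C_5\beta$.

*The multiplier stays bounded.* Put $\lambda'=(\lambda-\mu Ax')_+$. Stationarity means that $p-A^\top\lambda'=\nu x'$, where $p\in\partial\|x'\|_1$ and $\nu=\|x'\|_1-\langle\lambda',Ax'\rangle$. For $\sigma\ge0$, we have $|(\sigma-\mu t)_+t|\le2\mu t_-^2+\sigma^2/\mu$. Hence, for small $\epsilon$,

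$$|\nu|\le4\zeta_\mu(x')+2D\beta\le5\sqrt s .$$

Write $\lambda'=Ah$ as in (9). Since $\|x'_U\|\le\rho$,

$$\|\lambda'\|^2=\langle p-\nu x',h\rangle\le C(\mu_c+5\rho\sqrt s)\|\lambda'\|\le C_2\mu_c\|\lambda'\|.$$

This fixes $C_2$ in terms of the constant in (9) alone.

*The objective stays low.* The function $\mathcal L(\cdot,\lambda,\mu)$ is convex on $\mathbb R^N$ and has the subgradient $\nu x'$ at $x'$. Since $x'$ and $x^\circ$ are unit vectors,

$$\mathcal L(x',\lambda,\mu)\le\mathcal L(x^\circ,\lambda,\mu)+\tfrac{|\nu|}2\|x'-x^\circ\|^2\le\|x^\circ\|_1+\tfrac52(C_1+C_5)^2\epsilon D\beta .$$

For small $\epsilon$, the last term is at most $D\beta$. By (15), $G_\mu(x')\le(C_1+2)\beta$, and (14) then gives $G_{\kappa\mu}(x')\le C_3\beta$.

This restores (16). Every iterate therefore lies in $\mathcal W$ and satisfies (4). □
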